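# Normalizing Constants for Sequential Monte Carlo in High Dimensions under Arbitrary Resampling Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beskos, Crisan, Jasra and Whiteley [1] found the limit, as the dimension $d$ grows, of the relative $\mathbb L_2$-error of the Sequential Monte Carlo (SMC) estimate of a normalizing constant. They use $d$ bridging densities, a fixed number $N$ of particles, boundedly many resampling times and an i.i.d. target on a compact space. We prove a non-asymptotic formula for this error, with an explicit two-sided remainder, for every $d$, every $N$ and every deterministic resampling schedule on a general state space. It extends their limit to unbounded spaces, as they conjectured. For fixed $N\ge2$, their expression is correct exactly when one resamples $o(d)$ times, and we identify the additional term otherwise. We also find the limit with order $\sqrt d$ bridging densities, and a sharp threshold of order $\sqrt{d/\log d}$ for the number of densities when $N$ is polynomial in $d$. Bounds for marginal estimates and for non-product targets are also given.

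## 1 Introduction

Marginal likelihoods and partition functions are integrals over spaces of high dimension. Importance sampling typically needs exponentially many samples to estimate them. SMC samplers avoid this by moving $N$ weighted particles through $p$ bridging densities with Markov chain Monte Carlo (MCMC) kernels, resampling from time to time. The user must choose $N$, $p$ and the resampling times, and so needs to know how the error depends on all three.

An exact answer in one regime is given in [1], building on [2]. The target has $d$ i.i.d. co-ordinates on a compact set, the kernels are uniformly ergodic, $p=d$ and $N$ is fixed. Deterministic resampling times cut the run into a fixed number $L$ of blocks. Theorems 3.2 and 3.3 of [1] state that the relative mean square error $\mathbb V$ satisfies

$$
\lim_{d\to\infty}(1+\mathbb V)=\prod_{b=1}^{L}\Big(1+\frac{e^{\sigma_b^2}-1}{N}\Big),\tag{1}
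$$

where $\sigma_b^2$ is the limiting variance of a log-weight over block $b$. The proof uses the fact that, in long blocks, the particles forget their common ancestry.

Related work goes in several directions. Non-asymptotic upper bounds on the variance appear in [3, 4, 5], and log-normal limits with $N$ proportional to the time horizon in [6]. Le Fay, Chopin and Vihola [7] bound the cost of reaching a given accuracy with high probability, using many MCMC steps per density. Without resampling, Andrieu, Ridgway and Whiteley [8] and Patel, Campbell and Bouchard-Côté [9] prove central limit theorems for non-product targets.

The closest work is that of Syed, Bouchard-Côté, Chern and Doucet [10]. They give a variance formula for general $N$, $p$ and schedules, and predict the trade-off between $N$ and $p$. Their model takes the incremental weights to be independent across both times and particles, so it omits the noise added by resampling. That noise has been studied in population annealing [11], where it grows as the temperature step shrinks.

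Our aim is a formula for the actual algorithm that accounts for both imperfect mixing and shared ancestry.

### 1.1 Problems Addressed

The first problem is to determine $\mathbb V$ without passing to a limit. Theorems 3.1 and 3.2 express it through the solution of a linear Poisson equation, with a remainder of higher order. We start from the coalescent expansion of Cérou, Del Moral and Guyader [3]. The new step is to factorize each term of that expansion and evaluate every factor to second order, uniformly over all coalescence patterns.

The second problem is the range of validity of (1). For i.i.d. targets we need only a spectral gap, continuity of the kernels, and a log-density that is bounded above and has a fourth moment. This confirms, for normalizing constants, the conjecture on unbounded spaces in [1, Section 2.2]. With $o(d)$ resampling times, (1) holds up to $o(1/N)$, uniformly in $N$. More frequent resampling adds an explicit positive term, which can cancel the benefit of using several particles.

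The third problem is the number of bridging densities. The smallest asymptotic cost is already attained when $p/\sqrt d\to\infty$ arbitrarily slowly. A different limit appears when $p$ is of order $\sqrt d$. With positive kernels and polynomially many particles there is a sharp transition at an explicit multiple of $\sqrt{d/\log d}$, below which every deterministic schedule fails.

Finally, we sharpen the limiting bound of [1, Theorem 3.1] for marginal estimates and give a version for finite $d$. We also verify our conditions for a class of non-product targets.

Section 2 gives the algorithm and the conditions, Section 3 the results and Section 4 some examples. Section 5 lists what remains open. The proofs are in the Appendix.

### 1.2 Notation

We write $\pi(f)=\int f\,d\pi$ and $kf(x)=\int k(x,dy)f(y)$. Each function below is attached to a time $n$. Then $\|f\|_q$ is its norm in $\mathbb L_q(\pi_n)$, and $f$ is *centred* if $\pi_n(f)=0$. The constant $M$ may change from line to line, but never depends on $d$, $N$, $p$ or the schedule.

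## 2 Framework

### 2.1 Algorithm and Set-Up

Let $\pi_0,\dots,\pi_p$ be equivalent probability measures on a measurable space $E$, and put $G_n=d\pi_{n+1}/d\pi_n$. Let $k_n$ be a Markov kernel with $\pi_nk_n=\pi_n$. The sampler runs on $E^d$, with targets $\pi_n^{\otimes d}$ and kernels $k_n^{\otimes d}$. Since $E$ is arbitrary, the case $d=1$ includes targets and kernels with no product structure.

A *schedule* is a deterministic sequence $0=n_0<n_1<\dots<n_L=p$. Block $b$ is $\{n_{b-1},\dots,n_b\}$, and its length is $\ell_b=n_b-n_{b-1}$. We study the algorithm analyzed in [1].

0. Draw $X_0^1,\dots,X_0^N$ independently from $\pi_0^{\otimes d}$.
1. For $b=1,\dots,L$, move the particles independently with the kernels $k_n^{\otimes d}$, $n_{b-1}<n\le n_b$, and compute
$$w_b^i=\prod_{n=n_{b-1}}^{n_b-1}\prod_{j=1}^dG_n(X^i_{n,j}).$$
Resample the end points multinomially with these weights. The resampled particles $\check X^i_{n_b}$ start the next block.

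In practice the $G_n$ are known up to constants. The usual estimate of the ratio of normalizing constants, divided by its true value, is

$$
Z=\prod_{b=1}^L\frac1N\sum_{i=1}^Nw_b^i,\qquad\text{and we set}\qquad \mathbb V=\mathbb E[(Z-1)^2].
$$

Define $Q_nf=G_{n-1}\,k_nf$ and $Q_{m,n}=Q_{m+1}\cdots Q_n$, with $Q_{m,m}$ the identity. Thus $Q_{m,n}$ maps functions at time $n$ to functions at time $m$, and $\pi_mQ_{m,n}=\pi_n$.

### 2.2 Conditions

The non-asymptotic results use two conditions. Reversibility is not required.

**(A1)** *Spectral gap.* For some $\gamma\in(0,1]$, $\operatorname{Var}_{\pi_n}(k_nf)\le(1-\gamma)\operatorname{Var}_{\pi_n}(f)$ for all $n$ and all $f\in\mathbb L_2(\pi_n)$.

**(A2)** *Small steps.* For some $\alpha\in[0,1)$ and all $n$ and $f$,
$$
\|k_nf\|_{2/(1-\alpha)}\le\|f\|_2,\qquad \log\|G_n\|_{8/\alpha}\le\frac{\gamma}{512},\qquad \kappa:=\frac{257}{\gamma}\max_n\|G_n-1\|_4\le\frac15 .
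$$

For $\alpha=0$ the first inequality always holds and the second concerns $\|G_n\|_\infty$. Positive $\alpha$ is used only for the non-product targets of Section 3.3. The numerical constants have not been optimized.

The asymptotic results concern a fixed annealing family.

**(A3)** *Annealing.* We have $\pi_s(dx)\propto e^{sg(x)}\mu(dx)$ for $s\in[\phi_0,1]$, with $0\le\phi_0<1$. The function $g$ is bounded above, is not a.e. constant, and satisfies $\int(1+g^4)e^{\phi_0g}d\mu<\infty$. The $\pi_s$-invariant kernels $k_s$ satisfy (A1) with a common $\gamma$. For bounded $f$ and every $x$, the map $s\mapsto k_sf(x)$ is continuous.

Under (A3) we put $\delta=(1-\phi_0)/p$ and $\phi_n=\phi_0+n\delta$, and $\pi_n,k_n$ stand for $\pi_{\phi_n},k_{\phi_n}$. The final target is denoted by $\pi$. Lemma A.4 shows that (A2) holds with $\alpha=0$ and $\kappa\le M/p$ once $p\ge p_0$, where $p_0$ does not depend on $d$.

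The hypotheses of [1] imply (A3), apart from the trivial case of constant $g$. There $g$ is bounded, and $s\mapsto k_s$ is Lipschitz in total variation, so it extends to $s=\phi_0$. Their minorization gives $k_s=\theta\varsigma+(1-\theta)k'_s$ for a Markov kernel $k'_s$. For centred $f$,
$$\operatorname{Var}_{\pi_s}(k_sf)\le(1-\theta)^2\pi_sk'_s(f^2)\le(1-\theta)\pi_s(f^2),$$
which is (A1) with $\gamma=\theta$.

### 2.3 Log-Weight Covariances

Put $a_m=Q_{m,p}1-1$. These centred functions solve the Poisson equation
$$a_m-Q_{m+1}a_{m+1}=G_m-1,\qquad a_p=0.$$
Define
$$
v(m,n)=\|a_m\|_2^2-\|Q_{m,n}a_n\|_2^2,\qquad 0\le m\le n\le p.
$$

Under (A3) we also use the time-homogeneous analogues. With $\bar g_s=g-\pi_s(g)$ and $\widehat g_s=\sum_{j\ge0}k_s^j\bar g_s$, let
$$
\psi_s(r)=\|\widehat g_s\|_2^2-\|k_s^r\widehat g_s\|_2^2,\qquad \psi_s(\infty)=\|\widehat g_s\|_2^2,\qquad \sigma^2_{s:t}=(1-\phi_0)\int_s^t\psi_u(1)\,du .
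$$
The last quantity is the variance used in [1]. We write $s_b=\phi_{n_b}$, $\sigma_b^2=\sigma^2_{s_{b-1}:s_b}$ and $\sigma^2=\sigma^2_{\phi_0:1}$.

Finally, *mark* the blocks independently, each with probability $1/N$, and let $I_b$ indicate that block $b$ is marked. Let $\mathcal C$ be the union of $\{p\}$ and the marked blocks. For $m\in\mathcal C\setminus\{p\}$, let $m^+$ be the next element of $\mathcal C$. Let $\tau_b$ be the starting time of the first marked block after block $b$, with $\tau_b=p$ if there is none.

## 3 Main Results

### 3.1 Non-Asymptotic Results

Set
$$\omega(r)=1-e^{-\gamma r/256}\le\min(1,\gamma r),\qquad t_b=d\kappa^2(1+\gamma\ell_b).$$
The next two theorems are proved in Appendix A.2.

**Theorem 3.1.** *Assume (A1–2). For all $d,N\ge1$ and every schedule,*
$$
1+\mathbb V=\mathbb E\exp\Big\{d\sum_{m\in\mathcal C\setminus\{p\}}\big[v(m,m^+)+\rho_m\big]\Big\},\tag{2}
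$$
*where $\rho_m$ depends on $\mathcal C$ but not on $d$ or $N$, and*
$$
|v(m,n)|\le2\kappa^2\omega(n-m),\qquad|\rho_m|\le6\kappa^3\omega(m^+-m).
$$
*Moreover,*
$$
1+\mathbb V\le\prod_{b=1}^L\Big(1+\frac{e^{3t_b}-1}{N}\Big).\tag{3}
$$

Under (A3), $v$ is of order $p^{-2}$ and $\rho_m=\mathcal O(p^{-3})$, however large $d$ is. When $d\kappa^2$ is small, the expectation over the marks can also be evaluated. Put
$$
S_b=d\sum_{m=n_{b-1}}^{n_b-1}v(m,m+1),\qquad P_b=d\,\mathbb E[v(n_b,\tau_b)].
$$

**Theorem 3.2.** *Assume (A1–2) and $\max_bt_b\le\Lambda$. With $M$ depending only on $\Lambda$,*
$$
\Big|\log(1+\mathbb V)-\sum_{b=1}^L\log\Big(1+\frac{e^{S_b}-1}{N}\Big)-\frac1N\sum_{b=1}^LP_b\Big|\le M\,\frac{\kappa+d\kappa^2}{N}\sum_{b=1}^Lt_b .
$$

The first sum is the finite-$d$ form of (1). The second is the price of the duplicate particles created by resampling.

### 3.2 Asymptotic Results

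Here (A3) is in force. Limits are taken along an arbitrary sequence of values of $(d,N,p)$ and of schedules with $p\to\infty$, subject only to the stated restrictions. The error terms are therefore uniform in $N$ and in the schedule.

#### 3.2.1 Normalizing Constants

The results of this subsection and the next are proved in Appendix A.3.

**Theorem 3.3.** *Assume (A3).*

*(i) One always has $\log(1+\mathbb V)\ge(\sigma^2-o(1))\,d/(Np)$.*

*(ii) If $d/p^2\to0$ and $d\max_b\ell_b/p^2$ stays bounded, then*
$$
\log(1+\mathbb V)=\sum_{b=1}^L\log\Big(1+\frac{e^{d\sigma_b^2/p}-1}{N}\Big)+\frac{d\delta^2}{N}\sum_{b=1}^{L-1}\mathbb E\big[\psi_{s_b}(\tau_b-n_b)\big]+o\Big(\frac d{Np}\Big).\tag{4}
$$

For $p=d$, every schedule satisfies the hypotheses of (ii). We call a schedule *$\ell$-periodic* if $n_b=\min(b\ell,p)$.

**Corollary 3.1.** *Assume (A3).*

*(i) Let $p=d$. If $L=o(d)$, then*
$$\log(1+\mathbb V)=\sum_{b=1}^L\log\Big(1+\frac{e^{\sigma_b^2}-1}{N}\Big)+o(1/N).$$
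*For fixed $N\ge2$, this relation holds only if $L=o(d)$.*

*(ii) For $\ell$-periodic schedules with $d\ell/p^2\to0$,*
$$
\log(1+\mathbb V)=\frac d{Np}\big(\sigma^2+\Delta_{N,\ell}+o(1)\big),
$$
*where*
$$
\Delta_{N,\ell}=\frac{1-\phi_0}{\ell N}\sum_{j\ge1}\Big(1-\frac1N\Big)^j\int_{\phi_0}^1\psi_s(j\ell)\,ds\le\frac M\ell .
$$

**Remark 3.1.** Theorems 3.2 and 3.3 of [1] are the case of fixed $N$ and $L$ in part (i).

By Theorem 3.3(i), an error $\mathbb V\le\varepsilon^2$ requires $Np\ge(\sigma^2-o(1))\,d/\log(1+\varepsilon^2)$. For fixed $\varepsilon$, part (ii) of the corollary attains this bound, including the constant, whenever $\sqrt d\ll p\ll d$ and $1\ll\ell\ll p^2/d$. Thus the number of sequential steps can fall from $d$ to almost $\sqrt d$ at no extra total cost.

#### 3.2.2 Fewer Bridging Densities

We call a kernel *positive* if it is self-adjoint with non-negative spectrum on the $\mathbb L_2$ space of its invariant law.

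**Theorem 3.4.** *Assume (A3).*

*(i) Suppose that $d\delta^2\to\vartheta\in(0,\infty)$, that $N\to\infty$, and that the schedule is $\ell$-periodic with $\ell$ fixed. Then*
$$
\frac Np\log(1+\mathbb V)\to\frac1{\ell(1-\phi_0)}\int_{\phi_0}^1\Big(e^{\vartheta[\ell\psi_s(1)+\psi_s(\infty)]}-1\Big)ds .
$$

*(ii) Suppose that the $k_s$ are positive, that $d\to\infty$, that $N=d^{\nu+o(1)}$ with $\nu>1/2$, and that $p\sqrt{(\log d)/d}\to c\in[0,\infty)$. Put*
$$
\psi^*=\max_s\,[\psi_s(1)+\psi_s(\infty)],\qquad c_*=(1-\phi_0)\sqrt{\frac{\psi^*}{\nu-1/2}} .
$$
*If $c>c_*$, resampling at every step gives $\mathbb V\to0$. If $c<c_*$, then $\mathbb V\to\infty$ for every choice of schedules.*

#### 3.2.3 $\mathbb L_2$-Error

For bounded $\varphi:E\to\mathbb R$, let
$$\mathcal E(\varphi)=\mathbb E\Big[\Big(\frac1N\sum_{i=1}^N\varphi(\check X^i_{p,1})-\pi(\varphi)\Big)^2\Big].$$
The following result is proved in Appendix A.4.

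**Theorem 3.5.** *(i) Assume (A3), $p\ge p_0$ and $d\max_b\ell_b/p^2\le\Lambda$. Then*
$$\mathcal E(\varphi)\le M(\Lambda)\,\|\varphi\|_\infty^2\,\frac{1+d/p}{N}.$$
*For $p=d$ this bound is $\mathcal O(1/N)$, uniformly over $d\ge p_0$ and all schedules.*

*(ii) In the setting of [1, Theorem 3.1], let $t>0$ be the limiting log-weight variance of the last block. Then*
$$
\lim_{d\to\infty}\mathcal E(\varphi)\le\frac{\operatorname{Var}_\pi(\varphi)}N\Big(1+\frac{(N-1)e^t}{N-1+e^t}\Big)\le\frac{\operatorname{Var}_\pi(\varphi)}N(1+e^t).
$$
*The constant $1+e^t$ is the smallest one valid for all $N$.*

The bound in [1] has the additional term $Me^{17t}N^{-1/6}$ inside the last bracket.

### 3.3 Other Sequences of Densities

We now take $d=1$ and $\pi_s\propto e^{sg}\mu$ on an arbitrary space, with the same grid $\phi_n$. Condition (A3) is not assumed. A bound $D$ on the variance of $g$ plays the role of the dimension.

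**Proposition 3.1.** *Let $D\ge1$. Suppose that $\pi_s$ is defined and $\operatorname{Var}_{\pi_s}(g)\le D$ for all $s\in[\phi_0-D^{-1/2},1+D^{-1/2}]$. Suppose that, for some $\gamma\in(0,1)$, the kernels satisfy (A1) and $\|k_nf\|_{2/(1-\gamma)}\le\|f\|_2$.*

*There are absolute constants $M_0,M$ such that, for $p\ge M_0\sqrt D/\gamma$, condition (A2) holds with $\kappa\le M\sqrt D/(\gamma p)$. For the $\lceil1/\gamma\rceil$-periodic schedule and every $N\ge1$,*
$$
\log(1+\mathbb V)\le\frac{MD}{\gamma Np}.
$$

The proof is in Appendix A.5. In particular, Theorems 3.1 and 3.2 apply to these samplers. A relative $\mathbb L_2$-error $\varepsilon\le1$ costs $\mathcal O(D/(\gamma\varepsilon^2))$ kernel steps, of which only $\mathcal O(\sqrt D/\gamma)$ need be sequential.

For comparison, [7] gives guarantees in probability in dimension $D$. Up to logarithms, the cost there is $D\varepsilon^{-2}$ mixing times for standard SMC and $D^{3/2}/(\gamma\varepsilon^2)$ steps for waste-free SMC. Those results do not require hypercontractivity. Section 4.3 shows that it cannot simply be dropped from our $\mathbb L_2$ bound.

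## 4 Examples

### 4.1 Resampling at Every Step

Let $k_s(x,\cdot)=\zeta\delta_x+(1-\zeta)\pi_s$ with $0\le\zeta<1$. Then $\psi_s(r)=\operatorname{Var}_{\pi_s}(g)(1-\zeta^{2r})/(1-\zeta)^2$ for $r\ge1$. With $p=d$, fixed $N$ and resampling at every step, Corollary 3.1(ii) gives
$$
\lim_{d\to\infty}\log(1+\mathbb V)=\frac{\sigma^2}N\Big(1+\frac{N-1}{1+(N-1)(1-\zeta^2)}\Big).
$$
Extrapolating (1) would give $\sigma^2/N$. The bracket equals $2-1/N$ even for exact sampling. It tends to $N$ as $\zeta\to1$, so that with slow kernels the exponent for $N$ particles is nearly that for one.

### 4.2 Gaussian Target

Let $E=\mathbb R$, $g(x)=-x^2/2$ and $\phi_0>0$. Let $k_s$ be random-walk Metropolis with a Gaussian proposal whose variance is proportional to $1/s$. These kernels are rescalings of one reversible kernel. That kernel is geometrically ergodic [12], hence has a spectral gap [13], and it is positive [14]. So (A3) holds and Theorems 3.3 and 3.4 apply, although the conditions of [1] fail.

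### 4.3 A Spectral Gap Alone Is Not Enough

Take $d=1$, $E=\mathbb R^D$, $g(x)=-|x|^2/2$, $\phi_0>0$ and $k_s(x,\cdot)=\frac12\delta_x+\frac12\pi_s$. The spectral gap does not depend on $D$, and $\operatorname{Var}_{\pi_s}(g)=\mathcal O(D)$.

In Lemma A.3, keep only the term in which all blocks are marked, and only the paths that never move. This gives
$$1+\mathbb V\ge(2N)^{-p}\,\pi_{\phi_0}\big((d\pi/d\pi_{\phi_0})^2\big)=(2N)^{-p}e^{c'D}$$
for some $c'>0$. A bounded error therefore requires $p\log(2N)$ to be at least of order $D$.

## 5 Summary

The second moment of the SMC normalizing constant is governed by the function $v$ and by independent marks on the blocks. This description gives the range of validity of (1), the correction for frequent resampling and the number of bridging densities required.

We have treated multinomial resampling at deterministic times. Times chosen from the effective sample size of the same run are not covered, nor are stratified and systematic resampling, since Lemma A.3 does not apply to them. Higher moments would require more than two lineages.

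## Appendix A. Proofs

Throughout, $\beta=\gamma/256$, so that $\omega(r)=1-e^{-\beta r}$.

### A.1 Preliminary Results

The first lemma is a quantitative form of the standard passage from an $\mathbb L_2$ gap to an $\mathbb L_q$ gap.

**Lemma A.1.** *Under (A1), $\|k_nf\|_q\le e^{-\gamma/64}\|f\|_q$ for $q\in[2,4]$ and centred $f$.*

*Proof.* Put $\chi(x)=x|x|^{q/2-1}$. For real $x,y$,
$$
|x|^q-|y|^q-qy|y|^{q-2}(x-y)\ge\tfrac12(\chi(x)-\chi(y))^2.
$$
Indeed, if $xy<0$, the left side is at least $\chi(x)^2+\chi(y)^2$. If $xy\ge0$, use the weighted AM–GM inequality $q|x||y|^{q-1}\le2\chi(x)\chi(y)+(q-2)\chi(y)^2$.

Take $X\sim\pi_n$ and $X'\sim k_n(X,\cdot)$, and substitute $x=f(X')$, $y=k_nf(X)$. The linear term has mean zero, so
$$
\|f\|_q^q-\|k_nf\|_q^q\ge\tfrac12\mathbb E\operatorname{Var}\big(\chi(f(X'))\mid X\big)\ge\tfrac\gamma2\operatorname{Var}_{\pi_n}(\chi\circ f).
$$
Also $|\chi(x)-\chi(y)|\ge\frac12|x-y|^{q/2}$. If $X''$ is an independent copy of $X$, this and Jensen's inequality give
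$$\operatorname{Var}_{\pi_n}(\chi\circ f)\ge\tfrac18\mathbb E|f(X)-f(X'')|^q\ge\tfrac18\|f\|_q^q.$$
Hence $\|k_nf\|_q^q\le(1-\gamma/16)\|f\|_q^q$. ∎

The use of spectral gaps and hypercontractivity to control $Q_{m,n}$ follows Eberle and Marinelli [15] and Schweizer [4]. We need a product estimate with prefactor exactly one.

**Lemma A.2.** *Assume (A1–2). Let $r=n-m\ge0$ and let $f$ be centred at time $n$. Then*
$$
\|Q_{m,n}f\|_q\le e^{-\beta r}\|f\|_q\quad(q=2,4),\qquad \|Q_{m,n}1\cdot Q_{m,n}f\|_2\le e^{-\beta r}\|f\|_2,
$$
*and $\|Q_{m,n}1-1\|_4\le\kappa\,\omega(r)$. In particular $\|a_m\|_4\le\kappa$.*

*Proof.* Write $[f]_x=\|f\|_{1/x}$. For $0<x\le\frac12$ we have $|k_nf|^{1/(2x)}\le k_n(|f|^{1/(2x)})$. So (A2) gives
$$[k_nf]_{(1-\alpha/2)x}\le[k_nf]_{(1-\alpha)x}\le[f]_x$$
for every $f$, and this also holds for $x=0$. For centred $f$ and $x\in[\frac14,\frac12]$, Hölder's inequality and Lemma A.1 give
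$$
[k_nf]_{(1-\alpha/2)x}\le[k_nf]_x^{1/2}\,[k_nf]_{(1-\alpha)x}^{1/2}\le e^{-\gamma/128}[f]_x .
$$

For $y\in[0,\frac12]$, write $G_{n-1}F=G_{n-1}^{1-y}\cdot G_{n-1}^yF$. The norm of the last factor in $\mathbb L_{1/y}(\pi_{n-1})$ equals that of $F$ in $\mathbb L_{1/y}(\pi_n)$. Thus $[G_{n-1}F]_{y+\alpha/8}\le e^{\gamma/512}[F]_y$, with the left side taken at time $n-1$.

Put $\mathsf T(x)=(1-\alpha/2)x+\alpha/8$. We have shown that
$$
[Q_nf]_{\mathsf T(x)}\le\begin{cases}e^{\gamma/512}[f]_x,&x\in[0,\frac12],\\ e^{-3\gamma/512}[f]_x,&x\in[\frac14,\frac12],\ f\text{ centred}.\end{cases}
$$
The operator $Q_n$ preserves centring. The affine map $\mathsf T$ fixes $\frac14$ and maps each of $[0,\frac14]$ and $[\frac14,\frac12]$ into itself. Iterating from $x=\frac14$ and $x=\frac12$ gives the first claim.

For the second, iterate from $x=0$ for the function $1$ and from $x=\frac12$ for $f$. Since $\mathsf T^r(0)+\mathsf T^r(\frac12)=\frac12$, Hölder's inequality gives the factor $e^{(1-3)\gamma r/512}=e^{-\beta r}$.

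Finally,
$$
Q_{m,n}1-1=\sum_{j=m}^{n-1}Q_{m,j}(G_j-1).\tag{5}
$$
Its $\mathbb L_4$-norm is at most $(\kappa\gamma/257)\,\omega(r)/(1-e^{-\beta})$, and $(1-e^{-\beta})^{-1}\le1+1/\beta\le257/\gamma$. ∎

The next lemma is the expansion of [3] applied to blocks. We include a proof to fix its form.

**Lemma A.3.** *Given $\mathcal C$, define $A_p=1$ and*
$$
A_m=Q_{m,m^+}1\cdot Q_{m,m^+}A_{m^+},\qquad m\in\mathcal C\setminus\{p\}.\tag{6}
$$
*Put $\mathcal A(\mathcal C)=\pi_{m_0}(A_{m_0})$, where $m_0=\min\mathcal C$. Then $1+\mathbb V=\mathbb E[\mathcal A(\mathcal C)^d]$.*

*Proof.* Let $\Gamma_0=\pi_0^{\otimes d}$ and $\Gamma_b=\Gamma_{b-1}(1)N^{-1}\sum_iw_b^i\delta_{X^i_{n_b}}$, using the end points before resampling. Then $Z=\Gamma_L(1)$. Let $\mathbf Q_b=Q_{n_{b-1},n_b}^{\otimes d}$, and let $\mathscr F_b$ be generated by the run up to the end of block $b$, before resampling.

Given $\mathscr F_{b-1}$, the $N$ paths in block $b$ are i.i.d., with initial law $\Gamma_{b-1}/\Gamma_{b-1}(1)$. Hence $\mathbb E[\Gamma_b\mid\mathscr F_{b-1}]=\Gamma_{b-1}\mathbf Q_b$, and $\mathbb EZ=1$. Separating distinct and equal particle indices gives
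$$
\mathbb E[\Gamma_b^{\otimes2}(F)\mid\mathscr F_{b-1}]=\Gamma_{b-1}^{\otimes2}\Big(\big(1-\tfrac1N\big)\mathbf Q_b^{\otimes2}F+\tfrac1N(\mathbf R_bF)\otimes1\Big),
$$
where $\mathbf R_bF(x)=\mathbb E[w_b^2F(X_{n_b},X_{n_b})\mid X_{n_{b-1}}=x]$.

Iterate backwards from $F=1$, marking the blocks at which the second term is chosen. Both operators act co-ordinatewise, so each term is the $d$-th power of its value for $d=1$.

For $d=1$, a marked block restricts $F$ to the diagonal and then applies $A\mapsto G_m^2k_{m+1}A$ at each step. This is (6) with $m^+=m+1$. A run of unmarked blocks from $m$ to $n$ maps $A\otimes1$ to $Q_{m,n}A\otimes Q_{m,n}1$, whose diagonal is again (6). At time zero we obtain $\pi_0(Q_{0,m_0}A_{m_0})\,\pi_0(Q_{0,m_0}1)=\mathcal A(\mathcal C)$. ∎

**Lemma A.4.** *Assume (A3).*

*(i) For $p\ge p_0$, (A2) holds with $\alpha=0$ and $\kappa\le M\delta$.*

*(ii) The functions $s\mapsto\psi_s(r)$, $0\le r\le\infty$, are equicontinuous, and $1/M\le\psi_s(1)\le\psi_s(r)\le\psi_s(\infty)\le M$ for $r\ge1$.*

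*(iii) As $p\to\infty$, uniformly in $0\le m\le n\le p$,*
$$
\delta^{-2}v(m,n)=\psi_{\phi_m}(n-m)+o(1)+\mathcal O(e^{-\beta(p-m)}).
$$
*If the kernels are positive, then also $\delta^{-2}v(m,n)\le\psi_{\phi_m}(n-m)+o(1)$ uniformly.*

*Proof.* We may subtract a constant so that $g\le0$. Then $\pi_s\le M\pi_{\phi_0}$, $|e^{\delta g}-1|\le\delta|g|$ and $1-M\delta\le\pi_s(e^{\delta g})\le1$. For large $p$ it follows that
$$
G_n\le e^{M\delta},\qquad|G_n-1|\le M\delta(1+|g|).\tag{7}
$$
This proves (i).

To compare different times, put $u_s=(d\pi_s/d\mu)^{1/2}\le Mu_{\phi_0}$. Define contractions on $\mathbb L_2(\mu)$ by $U_sF=u_s(k_s-\pi_s)(F/u_s)$. For bounded $f$, both $t\mapsto u_tf$ and $t\mapsto U_t(u_tf)$ are continuous in $\mathbb L_2(\mu)$, by dominated convergence. Hence $U_t(u_sf)\to U_s(u_sf)$ as $t\to s$. By density, $s\mapsto U_s$ is strongly continuous.

Therefore $u_sk_s^j\bar g_s=U_s^j(u_s\bar g_s)$ is continuous in $s$, and its norm is at most $M(1-\gamma)^{j/2}$. Summing over $j$ gives the equicontinuity and the upper bound in (ii). Monotonicity in $r$ holds because $k_s$ is a contraction. Since $\bar g_s=\widehat g_s-k_s\widehat g_s$,
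$$\psi_s(1)\ge\gamma\|\widehat g_s\|_2^2\ge\tfrac\gamma4\operatorname{Var}_{\pi_s}(g).$$
The right side is positive and continuous on $[\phi_0,1]$, which completes (ii).

For centred $f$ at time $n$ we have
$$u_{\phi_{n-1}}Q_nf=G_{n-1}^{1/2}\,U_{\phi_n}(u_{\phi_n}f).$$
By (7), multiplication by $G_{n-1}^{1/2}$ is uniformly bounded and tends strongly to the identity. Fix $j$ and take any sequence with $p\to\infty$, $m+j<p$ and $\phi_m\to s$. By (7) and dominated convergence, $\delta^{-1}u_{\phi_{m+j}}(G_{m+j}-1)\to u_s\bar g_s$ in $\mathbb L_2(\mu)$. Consequently
$$
\delta^{-1}u_{\phi_m}Q_{m,m+j}(G_{m+j}-1)\to u_sk_s^j\bar g_s .
$$
By compactness of $[\phi_0,1]$, for each fixed $j$,
$$\max_{m<p-j}\big\|\delta^{-1}Q_{m,m+j}(G_{m+j}-1)-k^j_{\phi_m}\bar g_{\phi_m}\big\|_2\to0.$$
Both terms have norm at most $Me^{-\beta j}$. Summing over $n-m\le j<p-m$ and using (5), we get, with $s=\phi_m$,
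$$
\max_{m\le n\le p}\big\|\delta^{-1}Q_{m,n}a_n-(k_s^{n-m}-k_s^{p-m})\widehat g_s\big\|_2\to0 .
$$
This includes the case $n=m$. As $\|k_s^{p-m}\widehat g_s\|_2\le Me^{-\beta(p-m)}$, the first part of (iii) follows.

For the second part, apply the spectral theorem and the inequality
$$(1-x^r)^2-(x^j-x^r)^2=(1-x^j)(1+x^j-2x^r)\le1-x^{2j},\qquad x\in[0,1],$$
with $j=n-m$ and $r=p-m$. ∎

### A.2 Non-Asymptotic Results

*Proof of Theorem 3.1.* For $m\in\mathcal C$, define the centred function $e_m$ by
$$
A_m/\pi_m(A_m)=1+2a_m+e_m .
$$
We show by backward induction along $\mathcal C$ that $\|e_m\|_2\le4\kappa^2$. This holds at $p$, since $e_p=0$.

Let $n=m^+$, $Q=Q_{m,n}$ and $\omega=\omega(n-m)$. Put
$$
h=Q1-1=a_m-Qa_n,\qquad\tilde h=a_m+Qa_n .
$$
By Lemma A.2, $\|h\|_4\le\kappa\omega$ and $\|\tilde h\|_4\le2\kappa$. Since $v(m,n)=\pi_m(h\tilde h)$, we have $|v(m,n)|\le2\kappa^2\omega$; this argument applies to any $m\le n$.

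Recursion (6) gives
$$
\frac{A_m}{\pi_n(A_n)}=(1+h)(1+\tilde h+Qe_n)=1+2a_m+H,\qquad H=h\tilde h+(1+h)Qe_n .
$$
Taking means, we find
$$
z_m:=\frac{\pi_m(A_m)}{\pi_n(A_n)}=1+v(m,n)+\pi_m(h\,Qe_n).
$$
The last term is at most $4\kappa^3\omega$ in absolute value, so $|z_m-1|\le3\kappa^2\omega$. Moreover
$$
z_me_m=H-\pi_m(H)-2(z_m-1)a_m .
$$
The product estimate of Lemma A.2 gives $\|H\|_2\le2\kappa^2\omega+4\kappa^2(1-\omega)$. Therefore
$$
z_m\|e_m\|_2\le4\kappa^2-2\kappa^2\omega+6\kappa^3\omega\le4\kappa^2(1-3\kappa^2\omega)\le4\kappa^2z_m ,
$$
because $6\kappa+12\kappa^2\le2$. This closes the induction.

Now $\mathcal A(\mathcal C)=\prod_mz_m$. Put $\rho_m=\log z_m-v(m,m^+)$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$,
$$|\rho_m|\le4\kappa^3\omega+9\kappa^4\omega\le6\kappa^3\omega.$$
Lemma A.3 now gives (2). Finally,
$$
d\kappa^2\sum_{m\in\mathcal C\setminus\{p\}}\omega(m^+-m)\le\sum_bI_bt_b .\tag{8}
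$$
Together with $\log z_m\le3\kappa^2\omega$ and the independence of the marks, this gives (3). ∎

Group the terms of (2) by blocks, and note that $v(m,m)=0$. By (8),
$$
\Big|d\log\mathcal A(\mathcal C)-\sum_bI_bS_b-Y\Big|\le6\kappa\sum_bI_bt_b,\qquad Y=d\sum_bI_b\,v(n_b,\tau_b).\tag{9}
$$

*Proof of Theorem 3.2.* Put $\lambda=d\kappa^2\le\Lambda$ and $T=\sum_bt_b\ge\lambda L$. By (9), $1+\mathbb V$ lies between the two values of $\mathbb E\exp\{\sum_bI_bx_b+Y\}$ obtained with $x_b=S_b\pm6\kappa t_b$. Fix either sign. Then $|x_b|\le4t_b$, and
$$
\mathbb E\,e^{\sum_bI_bx_b+Y}=\prod_b\Big(1+\frac{e^{x_b}-1}N\Big)\,\widetilde{\mathbb E}\,e^Y.\tag{10}
$$
Under $\widetilde{\mathbb E}$ the marks are independent, with probabilities $q_b=e^{x_b}/(N-1+e^{x_b})$. These satisfy $q_b\le M/N$ and $|q_b-1/N|\le Mt_b/N$.

The function $x\mapsto\log(1+(e^x-1)/N)$ has derivative at most $e^{|x|}/N$. Replacing $x_b$ by $S_b$ therefore changes the logarithm of the product by at most $M\kappa T/N$.

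Changing one mark affects at most two terms of $Y$: its own and that of the preceding marked block. So it changes $Y$ by at most $6\lambda$. Coupling the two laws of the marks gives
$$
|\widetilde{\mathbb E}Y-\mathbb EY|\le6\lambda\sum_b|q_b-1/N|\le M\lambda T/N .
$$

Under $\widetilde{\mathbb E}$, the Doob martingale of $Y$ has increments $(I_b-q_b)y_b$, with $y_b$ predictable and $|y_b|\le6\lambda$. Each increment has conditional exponential moment at most $e^{Mq_b\lambda^2}$. Hence
$$
0\le\log\widetilde{\mathbb E}\,e^Y-\widetilde{\mathbb E}Y\le M\lambda^2L/N\le M\lambda T/N .
$$
Finally, $\tau_b$ is independent of $I_b$, so $\mathbb EY=N^{-1}\sum_bP_b$. ∎

### A.3 Asymptotic Results

*Proof of Theorem 3.3.* By Lemma A.4(i), $\sum_bt_b\le Md/p$. Parts (ii) and (iii) of that lemma give
$$
\sum_b\Big|S_b-\frac dp\sigma_b^2\Big|+\sum_b\Big|P_b-d\delta^2\,\mathbb E\psi_{s_b}(\tau_b-n_b)\Big|\le d\delta^2\big(o(p)+M\big)=o(d/p).\tag{11}
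$$
Jensen's inequality and (9) give $\log(1+\mathbb V)\ge N^{-1}\sum_b(S_b+P_b-6\kappa t_b)$. Since $\psi\ge0$ and $\kappa\to0$, part (i) follows.

Under the hypotheses of (ii), the $t_b$ and $d\sigma_b^2/p$ are bounded, and $\kappa+d\kappa^2\to0$. So the error in Theorem 3.2 is $o(d/(Np))$. Now substitute (11), using the derivative bound stated after (10). ∎

*Proof of Corollary 3.1.* For $b<L$ we have $\mathbb P(\tau_b>n_b)=1-1/N$. By Lemma A.4(ii), the second term in (4) lies between
$$
\frac{d\delta^2(L-1)}{MN}\Big(1-\frac1N\Big)\qquad\text{and}\qquad\frac{Md\delta^2(L-1)}N .
$$
This proves (i).

In (ii) we have $\max_bd\sigma_b^2/p\to0$, so the first sum in (4) is $(\sigma^2+o(1))\,d/(Np)$. Passing to subsequences, we may suppose that $\ell\to\infty$ or that $\ell$ is fixed. If $\ell\to\infty$, the second term in (4) is $o(d/(Np))$ and $\Delta_{N,\ell}\to0$.

If $\ell$ is fixed, $\tau_b-n_b$ has the law of $\min(J\ell,p-n_b)$, where $\mathbb P(J=j)=N^{-1}(1-1/N)^j$ for $j\ge0$. Removing the truncation changes $\psi_{s_b}$ by at most $Me^{-\beta(p-n_b)}$, which is summable in $b$. What remains is a Riemann sum of mesh $\ell\delta$ for $s\mapsto\mathbb E\psi_s(J\ell)$. These functions are bounded and equicontinuous uniformly in $N$, and the result follows. ∎

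*Proof of Theorem 3.4.* (i) Write $Y=d\sum_bI_b\|a_{n_b}\|_2^2-Y'$. Since $a_p=0$, Lemma A.2 gives
$$
0\le Y'\le d\kappa^2\sum_{b<b'}I_bI_{b'}e^{-2\beta(b'-b-1)} .
$$
Apply (9) and (10) with $x_b=S_b+d\|a_{n_b}\|_2^2\pm6\kappa t_b$ and with $-Y'$ in place of $Y$. The $x_b$ are bounded, so $\widetilde{\mathbb E}Y'\le Mp/N^2$. By Jensen's inequality, $-Mp/N^2\le\log\widetilde{\mathbb E}\,e^{-Y'}\le0$. Thus $\log(1+\mathbb V)$ lies between two expressions of the form
$$\frac1N\sum_b(e^{x_b}-1)+\mathcal O(p/N^2).$$
Since $\|a_m\|_2^2=v(m,p)$, Lemma A.4 gives
$$x_b=\vartheta[\ell\psi_{s_b}(1)+\psi_{s_b}(\infty)]+o(1)+\mathcal O(e^{-\beta(p-n_b)}).$$
Convergence of Riemann sums proves (i).

(ii) Here $d\delta^2/\log d\to(1-\phi_0)^2/c^2$, read as $+\infty$ if $c=0$.

Suppose that $c>c_*$ and that all $\ell_b=1$. By (9) and the last part of Lemma A.4(iii),
$$d\log\mathcal A(\mathcal C)\le d\delta^2(\psi^*+o(1))\sum_bI_b.$$
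Therefore
$$
\log(1+\mathbb V)\le\frac pN\,e^{d\delta^2(\psi^*+o(1))}=d^{\,1/2-\nu+(1-\phi_0)^2\psi^*/c^2+o(1)}\to0 .
$$

Now suppose that $c<c_*$, and take any schedule. Let $x_b$ be the value of $d\log\mathcal A(\mathcal C)$ when only block $b$ is marked. Since $p/N\to0$, this event eventually has probability at least $1/(2N)$. So
$$
1+\mathbb V\ge\frac1{2N}\sum_be^{x_b}.\tag{12}
$$
By (9) and Lemma A.4, $x_b\ge d\delta^2(\ell_b/M-M)$ for large $p$. There is thus a constant $K$ such that, for large $d$, $\ell_b>K$ implies $x_b\ge(\nu+1)\log d$. If such a block exists, the right side of (12) is at least $d^{1-o(1)}$.

Otherwise all blocks have length at most $K$. Fix $\varepsilon\in(0,\psi^*/2)$. Choose a closed interval of positive length in $(\phi_0,1)$ on which $\psi_s(1)+\psi_s(\infty)\ge\psi^*-\varepsilon$. At least $p/M(\varepsilon)$ blocks have $s_b$ in this interval. For each of them, (9) and Lemma A.4 give $x_b\ge d\delta^2(\psi^*-2\varepsilon)$ eventually.

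If $c=0$, one such block makes (12) diverge. If $c>0$, the right side of (12) is at least
$$d^{\,1/2-\nu+(1-\phi_0)^2(\psi^*-2\varepsilon)/c^2+o(1)},$$
which diverges when $\varepsilon$ is small enough. ∎

### A.4 $\mathbb L_2$-Error

*Proof of Theorem 3.5.* (i) Put $f=\varphi-\pi(\varphi)$, viewed as a function of the first co-ordinate, and scale so that $|f|\le1$. We may assume $d/p\le N$, as otherwise the bound is trivial. Then $t_b\le M$ and $\sum_bt_b\le Md/p\le MN$. By (3), $\mathbb V\le Md/(Np)$.

Let $\eta=\Gamma_L(f)/Z$. The final resampling gives $\mathcal E(\varphi)\le1/N+\mathbb E\eta^2$. As in [4, Lemma 2.2], the identity $\eta=\Gamma_L(f)+\eta(1-Z)$ gives
$$\mathbb E\eta^2\le2\,\mathbb E[\Gamma_L(f)^2]+2\mathbb V.$$
It remains to show that $\mathbb E[\Gamma_L(f)^2]\le M/N$.

Use the expansion in the proof of Lemma A.3 with $F=f\otimes f$. The term with no marks vanishes. If $b$ is the last marked block, then in the first co-ordinate recursion (6) starts from $A_{n_b}=(Q_{n_b,p}f)^2$. By Lemma A.2, $\|A_{n_b}\|_2\le e^{-2\beta(p-n_b)}$.

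For $A=x+e$, with $x$ constant and $e$ centred, define $\|A\|_*=|x|+\kappa\|e\|_2\le2\|A\|_2$. In the notation of Appendix A.2, one step of (6) maps $A$ to $x(1+h)^2+(1+h)Qe$. The absolute value of its mean and the $\mathbb L_2$-norm of its centred part are at most
$$
|x|(1+\kappa^2\omega)+\kappa\omega\|e\|_2\qquad\text{and}\qquad3\kappa\omega|x|+(1-\omega)\|e\|_2
$$
respectively. So each step multiplies $\|\cdot\|_*$ by at most $1+4\kappa^2\omega$.

The other $d-1$ co-ordinates each contribute $\mathcal A(\mathcal C)$. Using (8), we obtain
$$
\mathbb E[\Gamma_L(f)^2]\le2\sum_be^{-2\beta(p-n_b)}\,\mathbb E\big[I_b\,e^{4\sum_{b'}I_{b'}t_{b'}}\big]\le\frac MN .
$$

(ii) The proof of [1, Theorem 3.1] establishes that
$$
\lim_{d\to\infty}\mathcal E(\varphi)=\operatorname{Var}_\pi(\varphi)\Big[\frac1N+\Big(1-\frac1N\Big)u(t)\Big],\qquad u(t)=\mathbb E\,R(B_t).
$$
Here $B$ is a standard Brownian motion in $\mathbb R^N$, $W_i(x)=e^{x_i}/\sum_je^{x_j}$ and $R=\sum_iW_i^2$. The case $N=1$ is immediate, so let $N\ge2$.

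From $\partial_jW_i=W_i(\mathbf 1_{i=j}-W_j)$ we get $\partial_jR=2W_j^2-2W_jR$, and then
$$
\tfrac12\sum_j\partial_j^2R=R+3R^2-4\sum_iW_i^3\le R-R^2 .
$$
The inequality holds because $\sum_iW_i^3\ge R^2$, by Cauchy–Schwarz. Itô's formula and Jensen's inequality give $u'\le u(1-u)$, with $u(0)=1/N$. Integrating $(\log\frac u{1-u})'\le1$ yields
$$u(t)\le\frac{e^t}{N-1+e^t},$$
which is the stated bound.

By the law of large numbers, $NR(B_t)\to e^t$ almost surely as $N\to\infty$. Fatou's lemma gives $\liminf_NNu(t)\ge e^t$, so the constant is optimal. ∎

### A.5 Other Sequences of Densities

*Proof of Proposition 3.1.* Let $\Phi(s)=\log\int e^{sg}d\mu$, so that $0\le\Phi''\le D$ on the given interval. Take $\alpha=\gamma$, $q=8/\gamma$ and $s=\phi_n$. For $M_0$ large we have $q\delta\le D^{-1/2}$, and
$$
\log\|G_n\|_q=\frac{\Phi(s+q\delta)-\Phi(s)}q-[\Phi(s+\delta)-\Phi(s)]\le\frac{q\delta^2D}2\le\frac\gamma{512}.
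$$

Also $\pi_s(e^{\pm\bar g_s/\sqrt D})\le e^{1/2}$, so $\|\bar g_s\|_8\le M\sqrt D$. Since $|\log G_n-\delta\bar g_s|\le\delta^2D/2$, we get $\|\log G_n\|_8\le M\delta\sqrt D$. The inequality $|G_n-1|\le(1+G_n)|\log G_n|$ and Hölder's inequality now give $\|G_n-1\|_4\le M\delta\sqrt D$. Hence $\kappa\le M\sqrt D/(\gamma p)$, which is at most $1/5$ for $M_0$ large.

For the stated schedule, $t_b\le3\kappa^2$ and $L\le\gamma p+1\le2\gamma p$. By (3),
$$\log(1+\mathbb V)\le\frac{ML\kappa^2}N\le\frac{MD}{\gamma Np}.\qquad∎$$

## References

[1] A. Beskos, D. Crisan, A. Jasra and N. Whiteley. Error bounds and normalizing constants for sequential Monte Carlo in high dimensions. arXiv:1112.1544, 2011.

[2] A. Beskos, D. Crisan and A. Jasra. On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.* 24, 2014.

[3] F. Cérou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 2011.

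[4] N. Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv:1204.2382.

[5] N. Whiteley, N. Kantas and A. Jasra. Linear variance bounds for particle approximations of time-homogeneous Feynman–Kac formulae. *Stochastic Process. Appl.* 122, 2012.

[6] J. Bérard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* 19, 2014.

[7] Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

[8] C. Andrieu, J. Ridgway and N. Whiteley. Sampling normalizing constants in high dimensions using inhomogeneous diffusions. arXiv:1612.07583.

[9] A. R. Patel, T. Campbell and A. Bouchard-Côté. Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.

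[10] S. Syed, A. Bouchard-Côté, K. Chern and A. Doucet. Optimised annealed sequential Monte Carlo samplers. arXiv:2408.12057.

[11] D. Gessert, W. Janke and M. Weigel. Resampling schemes in population annealing: numerical and theoretical results. arXiv:2305.19994.

[12] K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24, 1996.

[13] G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2, 1997.

[14] P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 2005.

[15] A. Eberle and C. Marinelli. Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. *Probab. Theory Related Fields* 155, 2013.
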